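# A Decidability Threshold in the Number of Cases for Data-Aware BPMN with Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known decidable classes of data-aware BPMN processes (DABs) with an unbounded repository forbid joins in every task. We ask where in the process diagram joins can be allowed, and find that the answer depends on the number of cases. We consider DABs with an acyclic catalog, multiset insertion, only equality on infinite types, no negated repository atoms, and quantifier-free update filters. Each diagram has a *threshold* γ: the length of a shortest cycle of loops that feed one another through the repository, at least once via a task that may join. For k < γ cases, safety over all catalogs is decidable, even for properties with joins. For every diagram and every k ≥ γ, safety of the DABs with that diagram is undecidable. Every positive integer occurs as a threshold, as does ∞.

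## 1 Introduction

Verifying a business process together with its data is difficult because the process can build an unbounded database and then compute on it. Research on artifact systems has contained this difficulty mainly through *locality*: different stored tuples are never compared [2,3,4]. Calvanese, Ghilardi, Gianola, Montali and Rivkin brought this principle to BPMN [1]. Their DABs run several cases of a block-structured process over a read-only catalog and a shared repository. With an unbounded repository, they prove decidability when all repository queries and the property are *separated*, which rules out joins. Even looking up the current applicant in a table of referrals is forbidden.

These conditions never mention the BPMN diagram. In this work, we ask what the diagram contributes: *which tasks may perform joins if k cases are to be verified?*

We give an exact answer for acyclic catalogs, multiset insertion, equality-only data, positive repository atoms and quantifier-free filters. Say that a loop *feeds* another if it writes a relation that the other reads. Joins are harmless unless they lie on a cycle of at most k loops feeding one another (Theorem 1). A single such cycle suffices for undecidability, whatever the rest of the diagram looks like (Theorem 3). In particular, for each k some diagram has a decidable safety problem for k cases and an undecidable one for k + 1.

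The positive result extends the case-bounded class of [1, Theorem 4], and removes its separation requirement on properties. The other decidable classes of [2] need bounded storage or a tree-shaped signature, and the more expressive framework of [5] inherits its decidable classes from that line of work. The feedback freedom of [6] is a different condition, concerning finitely many variables. Our algorithm searches for invariants, since backward reachability can diverge below the threshold. We obtain no complexity bound.

Several ideas come from elsewhere. Communication topology is known to govern decidability for systems without data [7,8], and subword closures are used for acyclic networks in [7]. Our main lemma combines simple regular expressions [9] with the argument behind the sunflower lemma [10]. Searching in parallel for a run and a downward-closed invariant is as in [11]. Simulating counters along a chain of pairs is standard for Petri nets with data [12].

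Section 2 defines the threshold and Section 3 states the results. Full proofs are in the appendices.

## 2 Data-aware BPMN

We recall the model of [1]. The assumptions of this section are in force throughout, except where Proposition 1 lifts them.

### 2.1 The Data Schema

A primitive type is either a listed finite set or a countably infinite set with equality only. Every type has a value `undef`, and all other constants are primitive.

The *catalog* is a finite read-only database. Each of its relations has a single-column primary key, and further attributes that are primitive or are foreign keys. Foreign keys are acyclic, and rows contain no `undef`. A variable of an identifier type ranges over the corresponding keys and `undef`.

The *repository* consists of relations holding multisets of tuples, and is initially empty. Each case has private *case variables*, initially `undef`, and an identifier **self**. We consider at most k ≥ 1 cases. Case identifiers then form a finite type, and we count **self** as a constant of its case.

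### 2.2 Tasks and Their Impact on Data

An *update specification* consists of a precondition and an effect. The precondition is a disjunction of conjunctions of equalities, catalog atoms, their negations, and *positive* repository atoms. Its variables other than case variables are chosen nondeterministically. The effect is one of the following:

- an *insert&set* rule, which may add a tuple and set case variables;
- a *delete&set* rule, which removes one copy of a tuple that is present and may set case variables;
- a *conditional update*, which rewrites every tuple of one relation by an if-then-else with quantifier-free filters that do not query the repository.

The grammar of [1] also admits negated repository atoms. Proposition 1 shows why we exclude them.

**Definition 1.** An update specification is *separated* in the following two situations.

1. Its effect is an insert&set or delete&set rule. Each disjunct of the precondition, counting the deleted tuple among its atoms, either has no repository atom or has the form χ ∧ R(ȳ) ∧ ξ, where:
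   - R(ȳ) is the only repository atom;
   - R(ȳ) ∧ ξ contains no case variable and shares no variable with χ;
   - the effect sets all case variables, and uses only constants and variables of R(ȳ) ∧ ξ.
2. Its effect is a conditional update that uses only constants and the components of the tuple being rewritten, and its precondition has no repository atom.

This covers the specifications of [1, Theorem 4], read as in the proof given there. In that reading, loading a tuple does not carry over old case data through χ.

### 2.3 Process Schema

**Definition 2.** A *diagram* Δ is a finite directed graph whose nodes are all reachable from an initial node, and whose edges are labeled by *tasks*. Each task has a set of *input* relation names, at most one *output* relation name, and a mark, *separated* or *free*.

A *DAB over Δ* supplies a data schema and an update specification for each task, such that:

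- every repository relation that the task queries, deletes from or updates is an input;
- every relation that it inserts into or updates is its output;
- if the task is marked separated, its specification is separated.

Cases start at the initial node and traverse edges in an interleaved way, executing each task atomically. For a block-structured process, the nodes are the lifecycle configurations of one case. Gateway moves are tasks without inputs or output, and a nonatomic task becomes two tasks. Inputs and outputs are what BPMN draws as associations with data stores.

**Definition 3.** A *loop* of Δ is a strongly connected component containing an edge. A task is *on* the loop if it labels an edge inside it.

The *feedback graph* has the loops as nodes. It has an edge C → C′ whenever the output of a task on C is an input of a task t on C′. The edge is *joining* if t can be chosen free.

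The *threshold* γ(Δ) is the least length of a cycle containing a joining edge, or ∞ if there is none. An edge C → C is a cycle of length 1.

**Example 1.** The hiring process of [1] has a single loop, which collects applications and does not read the repository. Its threshold is ∞, even if all its tasks are free.

Now let a later loop go through *Application* making offers, and insert unsuccessful candidates into *Referral*. Let the first loop look up each new applicant in *Referral*, which is a join. Neither loop feeds itself, but each feeds the other, so the threshold is 2.

## 3 Parameterized Verification of Safety Properties

### 3.1 Verification Problems for DABs

A *property* asserts that there are n distinct cases satisfying a precondition. This precondition may mention the case variables and current nodes of all n cases. It need not be separated, so "two jobs have the same winner" is a property. The *k-case safety problem* asks whether the property is unreachable, for every catalog, with at most k cases.

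### 3.2 Translating DABs into Token Systems

An acyclic catalog can be eliminated by coding each identifier as a tuple of plain values (Appendix A). A snapshot then becomes a finite multiset of *tokens* over one infinite domain. There is one token for each repository tuple and one for each case. A multiset is *covered* if it is contained in a reachable snapshot.

### 3.3 Decidability Results

**Theorem 1.** There is an algorithm that, given a diagram Δ, a number k < γ(Δ), a DAB over Δ and a property, decides k-case safety.

Backward reachability does not suffice here. Consider a loop that moves a variable along a binary relation that is never written, and ask whether the variable reaches a given defined constant. The threshold is ∞ and the DAB is safe. However, the preimages describe ever longer paths and never stabilize. We rely instead on the following structural result.

**Theorem 2.** For every DAB over Δ and every k < γ(Δ), there is a number b such that, with k cases, a finite multiset of tokens is covered exactly when all its submultisets of size at most b are covered.

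Thus the translated system has a strongest universal invariant, which quantifies over at most b tokens.

Intuitively, a run has boundedly many phases, and in each phase every case stays in one component. Below the threshold, the cases and relations of a phase split into layers, and joins only look at earlier layers. Within a layer, data descend along a forest, so sufficiently unrelated steps can be renamed independently. This makes everything that later layers can observe finitely describable.

### 3.4 Undecidability Results

**Theorem 3.** For every fixed diagram Δ and every integer k ≥ γ(Δ), k-case safety of DABs over Δ is undecidable. This holds without catalog, **self**, deletions or conditional updates, and for properties that only compare case variables with constants.

**Example 2.** Put g loops in sequence. Let the j-th contain a free task with input R_{j−1} and output R_j, with indexes modulo g. The threshold is g, so safety over this diagram is decidable exactly for fewer than g cases.

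**Proposition 1.** In each of the following settings, safety is undecidable over some diagram with threshold ∞:

- (a) one case, with set insertion into a relation that has a key;
- (b) one case, with negated repository atoms;
- (c) one case, with an integer type and order comparisons;
- (d) unboundedly many cases, with **self**.

By (d) and Theorem 1, there is no computable bound on the number of cases needed to expose a violation, even at threshold ∞.

## 4 Conclusion

For the DABs of Section 2, separation is needed exactly on the feedback cycles that the available cases can occupy at once. This can be checked on the diagram, before any query is written. The complexity below the threshold remains open, since our proof of Theorem 2 does not compute b. We have not implemented the invariant search.

## References

1. D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Formal modeling and SMT-based parameterized verification of multi-case data-aware BPMN. arXiv:1905.12991, 2019.
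2. D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Verification of data-aware processes via array-based systems. arXiv:1806.11459, 2018.
3. A. Deutsch, Y. Li, V. Vianu. Verification of hierarchical artifact systems. PODS, 2016.
4. Y. Li, A. Deutsch, V. Vianu. VERIFAS: a practical verifier for artifact systems. PVLDB, 2017.
5. S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Relational action bases: formalization, effective safety verification, and invariants. arXiv:2208.06377, 2022.
6. E. Damaggio, A. Deutsch, V. Vianu. Artifact systems with data dependencies and arithmetic. ACM TODS, 2012.
7. M. F. Atig, A. Bouajjani, T. Touili. On the reachability analysis of acyclic networks of pushdown systems. CONCUR, 2008.
8. S. La Torre, P. Madhusudan, G. Parlato. Context-bounded analysis of concurrent queue systems. TACAS, 2008.
9. P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani, B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. FMSD, 2004.
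10. P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc., 1960.
11. M. Blondin, A. Finkel, P. McKenzie. Well behaved transition systems. LMCS, 2017.
12. S. Lasota. Decidability border for Petri nets with data: WQO dichotomy conjecture. Petri Nets, 2016.
13. N. Dershowitz, Z. Manna. Proving termination with multiset orderings. CACM, 1979.
14. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
15. P. A. Abdulla, M. F. Atig, A. R. Nair, K. Narayan Kumar, P. Saivasan. Parameterized reachability for register machines with data. arXiv:2610.08009, 2026.

## A Translation into Token Systems

**Lemma 1.** The k-case safety problem reduces, without changing the diagram, to the situation where there is no catalog and all variables range over one countably infinite set 𝔻.

*Proof.* Values of different types are never compared. We may therefore identify each infinite primitive type with 𝔻, and each finite type with a set of constants.

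A defined primitive value is its own *code*. A code for a catalog relation with non-key attributes A₁,…,Aₙ is a tuple (v,c₁,…,cₙ), where v ∈ 𝔻 is defined and cᵢ is a code for the type of Aᵢ. By acyclicity, the codes of a type are tuples over 𝔻 of a fixed length. We represent `undef` by a tuple of `undef`s.

Let U be the infinite catalog whose keys are all the codes, where row (v,c₁,…,cₙ) has attributes c₁,…,cₙ. Every catalog embeds in U, by giving distinct rows distinct v. The embedding preserves the truth values of equalities and catalog atoms, so it preserves runs and properties. Conversely, a run over U, with its witnesses and those of the property, mentions finitely many keys. Closing them under foreign keys gives a finite catalog admitting that run.

It thus suffices to work over U. Replace each variable by a tuple of variables. Typing constraints, equalities and catalog atoms become Boolean combinations of equalities. Since χ and ξ are translated independently, separation is preserved. ∎

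**Tokens and steps.** A token is a tuple R(ā), or a *case token* recording a case, its node and its variables. We create all k cases at the start, which does not affect safety.

A *step* is an instance of one disjunct, executed by one case along one edge. It acts as follows:

- It *requires* the old case token and the tuples matching its repository atoms, including any tuple to be deleted.
- It *removes* the old case token and any deleted tuple.
- It *adds* the new case token and any inserted tuple.
- If it is a conditional update, it also rewrites the tuples of one relation.

We write a step as a label from a finite set, followed by the values of the tokens it requires and adds and the parameters of its update. Let w bound the length of these lists, the length of tokens, and the number of tokens a step requires.

Steps act on arbitrary finite multisets of tokens. They are *monotone*: if a step e is enabled at s and s ≤ s′, then e is enabled at s′ and e(s) ≤ e(s′).

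A *renaming* is a permutation of 𝔻 fixing the constants. Execution commutes with renamings. The letters P, Q, K denote finite subsets of 𝔻 containing the constants. A *P-renaming* fixes P pointwise, and a *P-orbit* is an orbit under P-renamings.

**A normal form.** Consider a disjunct χ ∧ R(ȳ) ∧ ξ of a separated task on an edge inside a loop. We split it in two, using a new node in that loop. The first half checks χ and sets all case variables to `undef`. The second half requires these undefined values and does the rest.

The first half touches only the case token, so it can be postponed until the second, or dropped if the second never occurs. Hence the covered multisets that avoid the new nodes are unchanged. So is the feedback graph. We assume this normal form in Appendix C.

## B Words over an Infinite Alphabet

In this appendix, a *letter* is a label from a finite set followed by at most d values. There are finitely many P-orbits of letters for each P. Subwords need not be contiguous, and ↓L is the set of subwords of words in L.

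A *pattern* Π is a finite product of factors of two kinds:

- {a, ε}, for a letter a;
- X\*, for a set X of letters.

We require some Q to *support* Π: it contains the values of all the letters a, and each X is a union of Q-orbits. Then Π is closed under deleting letters, and under applying a Q-renaming to any single letter. There are countably many patterns.

Let [Π]_P be the union of σΠ over all P-renamings σ. A language is *P-simple* if it is a finite union of sets [Π]_P.

Fix P. A *cell* is a pair (K,O), where K ⊇ P and O is a K-orbit of letters that contain every value of K∖P. The *petal* of a letter of O is its set of values outside K. The size of the petal is the *dimension* of the cell.

Let X be a finite set of cells and N ≥ 1. A word is:

- *over X* if each of its letters lies in some cell of X;
- *N-full* if, for each cell of X, it has N positions with letters in that cell and pairwise disjoint petals;
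- *N-rich* for X if it is over X and is a product of N words that are N-full.

**Lemma 2.** Let vₙ be a word over Xₙ for each n ∈ ℕ, where all Xₙ have the same multiset of dimensions. There are a subsequence, a bound B and numbers Nₙ → ∞ such that each vₙ in the subsequence is a product of at most B factors. Each factor is a letter, or is Nₙ-rich for a set of at most B cells.

*Proof.* We use induction on the multiset of dimensions. Replacing a natural number by finitely many smaller ones, possibly none, is a well-founded relation on finite multisets [13].

If for every N infinitely many vₙ are N-rich for Xₙ, a diagonal subsequence works. This includes the case Xₙ = ∅. Otherwise, fix N such that, after discarding finitely many terms, no vₙ is N-rich.

Repeatedly cut from vₙ a shortest N-full prefix. This succeeds fewer than N times. Detaching the last letter of each prefix writes vₙ as a product of fewer than N letters and at most N words that are not N-full.

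Take one of these words, and a cell (K,O) for which fullness fails.

- If the cell has dimension 0, its only letter occurs fewer than N times. Cut at these occurrences. The remaining pieces are over Xₙ without this cell.
- Otherwise, take a maximal family of occurrences of letters of O with pairwise disjoint petals. The union H of these petals has fewer than Nd elements, and meets the petal of every letter of O in the word. Replace (K,O) by all cells (K∪{h},O′) with h ∈ H and O′ ⊆ O. There are at most d such cells for each h, all of smaller dimension. The word is over the resulting set.

So vₙ is a product of boundedly many letters and pieces. Each piece is over a bounded set of cells with a smaller multiset of dimensions. Pass to a subsequence on which the number of pieces and their multisets are constant. Apply the induction hypothesis to each piece in turn, and take the least of the resulting numbers Nₙ. ∎

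A *P-variant* of a word is obtained as follows. Choose a subword a₁⋯a_r and P-renamings σ₁,…,σ_r, such that σᵢ fixes every value that aᵢ shares with some aⱼ, j ≠ i. The variant is σ₁(a₁)⋯σ_r(a_r).

**Lemma 3.** Let W be any set of words, and let V be the set of P-renamings of P-variants of words in W. Then W ⊆ G ⊆ V for some P-simple language G.

*Proof.* We first show that for every sequence (uₙ) in W there is a pattern Π ⊆ V with uₙ ∈ [Π]_P for infinitely many n.

Apply Lemma 2, starting from the set of all cells (P,O). Each factorization is described by a bounded list of letters and sets of cells. There are finitely many such lists up to P-renaming. After passing to a subsequence and renaming, all uₙ therefore have the same list.

This list defines a pattern Π containing them: a letter a gives {a, ε}, and a set of cells gives the star of the union of their orbits. Let Q consist of P, the values of the single letters, and all the sets K in the list.

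Let z ∈ Π have length r, and take n with Nₙ > |Q| + (d+1)r. We select a position of uₙ for each letter of z.

- For a letter coming from a factor {a, ε}, select the corresponding occurrence of a, with the identity renaming.
- Suppose the j-th letter drawn from a starred factor lies in the cell (K,O). In the j-th full piece of the corresponding rich factor, select a letter of O whose petal avoids Q and all petals selected so far. This is possible because at most |Q| + dr values must be avoided, and there are Nₙ disjoint petals. A K-renaming sends the selected letter to the desired one.

Every selected letter has its values in Q or in its own petal. So no petal value is shared, and z is a variant of uₙ. Hence Π ⊆ V.

Now enumerate the patterns contained in V as Π₁, Π₂, …. If no finite union of the sets [Πᵢ]_P contained W, we could choose uₙ ∈ W outside the first n of them. This would contradict what we have just shown. Since V is closed under P-renamings, such a finite union is the required G. ∎

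## C Decidability Results

Throughout this appendix, k < γ(Δ).

A *region* is a map I from tokens to ℕ ∪ {ω} that has a *support* P. This means that I is invariant under P-renamings, and that I(f) ∈ {0, ω} whenever f has a value outside P. Let ⟦I⟧ be the set of finite multisets s with s ≤ σI for some renaming σ. A finite union of sets ⟦I⟧ is called *simple*.

A step is *inner* if its edge lies inside a loop.

### C.1 Layers

Fix a region I with at most one token for each case, counting multiplicities. Under inner steps, a case i that has a token stays in one component Cᵢ of the diagram. Let Σ be the set of steps of these cases inside their components.

Form a graph on the cases and the relations. It has an edge i → R if R is the output of a task on Cᵢ, and an edge R → i if R is an input of a task on Cᵢ. Its strongly connected components are the *layers*. Number them 1,…,m so that no edge leads to a smaller number.

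A token belongs to the layer of its case or relation, and a step to the layer of its case. For every token f we add a *probe* ?f, a letter of layer m+1 that requires and removes f. Two facts hold.

**(F1)** On layers below its own, a letter only requires and removes tokens. On layers above its own, it only adds tokens.

**(F2)** If a step requires a repository tuple of its own layer, or is a conditional update, then its task is marked separated.

Fact (F1) follows from the definition of the graph. Note that an updated relation is both input and output, so it lies in the layer of the updating case.

For (F2), let R be the relation concerned and i the case. There is a simple path from i to R, passing through cases i = i₁,…,i_g with g ≤ k. It gives a closed walk C_{i₁} → ⋯ → C_{i_g} → C_{i₁} in the feedback graph. If the task were free, the last edge would be joining and would lie on a cycle of length at most k. This contradicts k < γ(Δ).

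Let E_ℓ be the set of words, over Σ and the probes, that can be executed from some finite s ≤ I when all tokens outside layer ℓ are ignored. A word is executable from some finite s ≤ I exactly when it lies in E₁ ∩ ⋯ ∩ E_m.

By (F1) and monotonicity, E_ℓ is closed under deleting letters of higher layers, and under inserting letters of lower layers.

### C.2 A Single Layer

**Lemma 4.** If P supports both I and a pattern Π, then ↓(Π ∩ E_ℓ) is P-simple.

*Proof.* For each u ∈ Π ∩ E_ℓ, fix an execution on layer ℓ, distinguishing the individual copies of tokens.

**The forest.** Its nodes are the copies of layer-ℓ tokens in the execution, and the positions of u whose letters have layer at most ℓ. Parents are assigned as follows.

- A copy added at a position is a child of that position.
- A copy produced by a conditional update is a child of the copy it replaces.
- A position of layer ℓ is a child of the layer-ℓ repository tuple that it requires, if there is one. Otherwise it is a child of its old case token.

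All other nodes are roots. By (F2), the tuple in the third item is unique. When it exists, the normal form makes the old case token contain only constants. Therefore:

(∗) Every layer-ℓ token required by a position in the forest is the parent of that position, or contains only constants.

**Threads.** For v ∉ P, a *thread* with value v is a connected component of the set of nodes in which v occurs. Its *origin* is its topmost node. If two threads share a node, both origins lie on the path from that node to its root. So one of the threads contains the origin of the other.

The *threads of a position* are those passing through it, if it is a node. Otherwise they are the threads passing through the layer-ℓ copies that it requires. A position has at most w threads, and their values occur in its letter.

Let û be the word obtained by appending to each letter the values at the origins of its threads. Its letters have at most w + w² values.

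**Claim.** Erasing the appended values from a P-variant of û gives a word of ↓(Π ∩ E_ℓ).

Let the variant use positions p₁,…,p_r and renamings σ₁,…,σ_r. Give a thread of pᵢ with value v the new value σᵢ(v). This is consistent: if it is also a thread of another pⱼ, then both renamings fix v. Give all remaining threads pairwise distinct values that are outside P and used nowhere else.

We check that two distinct threads sharing a node receive distinct values. Their old values v and v′ differ. We need only consider a thread θ of pᵢ and a thread θ′ of pⱼ, and by symmetry we may assume that θ′ contains the origin of θ. Then v′ occurs in the extended letter at pᵢ, as well as at pⱼ. Thus σⱼ(v′) = σᵢ(v′), either because i = j or because both renamings fix v′. This value differs from σᵢ(v).

Relabel all nodes by the new values. Each node then undergoes some P-renaming, and a parent and child are relabeled identically on their common values.

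Form a word u′ from u as follows. Keep the relabeled positions of the forest, apply σᵢ to each selected position pᵢ outside the forest, and delete the other positions. Then u′ contains the erased variant as a subword. Also u′ ∈ Π, since we have only deleted letters and applied P-renamings to single letters.

It remains to show that u′ ∈ E_ℓ, by replaying the execution on the relabeled copies.

- An initial copy with all its values in P is unchanged. Any other initial copy stays in a P-orbit on which I is ω. So the new initial multiset is below I.
- A position in the forest requires and removes the relabeled copies, by (∗). It adds its relabeled children.
- By (F2), a conditional update is separated. It applies a fixed function that commutes with renamings and introduces no values except constants. So it maps each relabeled copy to the relabeled copy that replaces it.
- A selected position pᵢ outside the forest requires copies that were relabeled by σᵢ.
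- The deleted positions only required and removed tokens of layer ℓ. Omitting them is harmless by monotonicity.

This proves the claim.

Apply Lemma 3 to the set of all words û, and erase the appended values. Erasure maps patterns to patterns and commutes with renamings. Since Π ∩ E_ℓ is invariant under P-renamings, the claim gives a P-simple language G with

Π ∩ E_ℓ ⊆ G ⊆ ↓(Π ∩ E_ℓ).

As G is closed under subwords, the second inclusion is an equality. ∎

### C.3 Composing Layers and Phases

**Lemma 5.** The multisets covered from members of ⟦I⟧ by sequences of inner steps form a simple set.

*Proof.* Let P₀ support I. Let L₀ be the pattern consisting of a word over Σ followed by a word of probes. Put

L_ℓ = ↓(L₀ ∩ E₁ ∩ ⋯ ∩ E_ℓ).

We claim that L_ℓ = ↓(L_{ℓ−1} ∩ E_ℓ). The inclusion from left to right is immediate.

Conversely, let z ∈ L_{ℓ−1} ∩ E_ℓ. Fix an occurrence of z in a word u ∈ L₀ ∩ E₁ ∩ ⋯ ∩ E_{ℓ−1}. Delete from u all letters of layer at least ℓ outside this occurrence. The result remains in L₀ and in E₁,…,E_{ℓ−1}. It is z with letters of layers below ℓ inserted, so it also lies in E_ℓ. Thus z ∈ L_ℓ.

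By induction, every L_ℓ is P₀-simple. Indeed, let L_{ℓ−1} be a finite union of sets [Π]_{P₀}. Since E_ℓ is invariant under P₀-renamings, L_ℓ is the union of the P₀-renamings of the finitely many languages ↓(Π ∩ E_ℓ). By Lemma 4, each of these is P-simple for some P ⊇ P₀.

A multiset {f₁,…,fₙ} is covered by inner steps from some finite s ≤ I exactly when ?f₁⋯?fₙ ∈ L_m. For each of the finitely many patterns Π describing L_m, define a region J. Put J(f) = ω if ?f belongs to a starred set of Π. Otherwise let J(f) be the number of factors {?f, ε}.

The words of Π that consist of probes spell exactly the finite multisets below J. So the set in the statement is the union of these sets ⟦J⟧. ∎

**Lemma 6.** The set of covered multisets is simple.

*Proof.* Steps act on regions, with ω ± 1 = ω. A conditional update gives each tuple the sum of the multiplicities of its preimages.

If P supports I and e is enabled at I, then e(I) is a region supported by P together with the values of e. The finite multisets below e(I) are exactly those below some e(s), where s ≤ I is finite and enables e. There are finitely many P-orbits of steps. Hence the multisets covered in one step from a simple set form a simple set.

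If the diagram has h nodes, a run has at most kh steps that are not inner. Start from the submultisets of the initial snapshot, and alternately close under inner steps and add what is covered in one step. After kh + 1 rounds we have exactly the covered multisets.

Every intermediate set consists of covered multisets, so its regions have at most one token per case. Lemma 5 therefore applies in each round. ∎

### C.4 Invariants

*Proof of Theorem 2.* Let J be a region with a support P of size p. Let c bound its finite values. We show that every s ∉ ⟦J⟧ has a submultiset s′ ∉ ⟦J⟧ of size at most (c+1)(pw+1)^p. Adding these bounds over the regions given by Lemma 6 then yields b.

A *placement* is a partial injection α from the non-constant elements of P to the non-constant values of s. Extend it to a renaming σ_α that sends the other non-constant elements of P outside the values of s. Since s ∉ ⟦J⟧, there is a token f_α with s(f_α) > (σ_α J)(f_α).

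Build a tree of placements, with the empty placement at the root. The children of α are the placements that extend it by sending one more element to a value of f_α. This tree has at most (pw+1)^p nodes. Let s′ contain each token f_α of the tree, with multiplicity min(s(f_α), c+1).

Given any renaming σ, take a maximal placement α in the tree that agrees with σ. By maximality, σ sends no further non-constant element of P to a value of f_α. So σ⁻¹(f_α) and σ_α⁻¹(f_α) lie in the same P-orbit, and

(σJ)(f_α) = (σ_α J)(f_α) < s′(f_α).

Hence s′ ∉ ⟦J⟧. ∎

*Proof of Theorem 1.* Apply Lemma 1 and run two searches in parallel. The first enumerates runs, and stops if one reaches the property.

The second enumerates numbers b and renaming-closed sets F of multisets of size at most b. Each F has finitely many orbits, and so has a finite description. Let Inv be the set of multisets containing no member of F. The search stops if:

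1. Inv contains the initial snapshot;
2. no member of Inv satisfies the property;
3. Inv is closed under steps.

These conditions imply safety, and they are decidable. For the second, Inv is downward closed and the property is witnessed by boundedly many tokens.

For the third, suppose that s ∈ Inv and e(s) contains a member of F. Keep in s only the copies required by e, and those from which that member arises. This gives a counterexample with at most b + w tokens. In both conditions, only finitely many multisets and steps need checking up to renaming.

If the DAB is unsafe, the first search stops. If it is safe, the covered multisets satisfy conditions 1–3 by monotonicity. By Theorem 2 they form one of the sets Inv, so the second search stops. ∎

## D Undecidability Results

We reduce from the halting problem for two-counter machines, which is undecidable [14].

**The simulating program.** We use a program with finitely many variables and a program counter *pc*. It has two primitives, whose implementation varies: *next*(z) returns a value, and *link*(x,y) may block. The program has three stages.

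1. Choose a defined value *first*, and assign it to *last* and to two counter variables.
2. Repeat the following any number of times. Choose a defined value y. Walk from *first* to *last* using *next*, checking that every value met, including both ends, differs from y. Then call *link*(*last*, y) and set *last* to y.
3. Simulate the machine, and accept if it halts. A counter is zero when it equals *first*. An increment checks that the counter differs from *last* and applies *next*. A decrement walks from *first* towards *last* to find the predecessor of the counter.

Let a₀,…,aₙ be the values that *last* has taken so far. Call an execution *faithful* if every call *next*(aᵢ) with i < n returns aᵢ₊₁.

In a faithful execution, *next* is called on no other values, and stage 2 keeps the aᵢ pairwise distinct. The value aᵢ then represents the number i, and stage 3 is exact unless it blocks. So a faithful execution accepts only if the machine halts. If the machine halts, a faithful execution with a long enough chain accepts.

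*Proof of Theorem 3.* Make all relations binary, over one infinite type. The case variables are those of the program and a pair *buf*. Each task offers the following alternatives, as disjuncts of its precondition.

- **Skip.** Keep all variables.
- **Relay.** If *pc* is `undef`, copy a tuple of any input relation into *buf*, and set the other variables to `undef`.
- **Run** (free tasks only). Execute one instruction of the program. The first instruction requires *pc* to be `undef`, and every instruction leaves *pc* defined. Here *next*(z) returns any z′ such that (z,z′) is in an input relation, and *link*(x,y) sets *buf* to (x,y).

A task with an output also inserts the new value of *buf* into it. Skip and Relay satisfy Definition 1, so this is a DAB over Δ. The property asks for k distinct cases, one of which has accepted while the others have undefined *pc*.

Suppose the property is reached. Then only one case has ever run the program. Every stored pair is therefore (`undef`, `undef`) or was passed to *link* by that case.

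We show by induction that its execution is faithful. If it has been faithful so far, the aᵢ are distinct. The only stored pair that can start with aᵢ is then (aᵢ,aᵢ₊₁), so the next call is answered faithfully too. Hence the machine halts.

Conversely, suppose the machine halts. Take a cycle C₁ → ⋯ → C_g → C₁ with g ≤ k whose last edge is joining, witnessed by a free task t on C₁. Using Skip, move case j into Cⱼ for each j ≤ g. Each of these cases can now visit every task on its loop as often as needed.

Case 1 executes its instructions at t. After each call to *link*, it visits the task that feeds the next loop. Cases 2,…,g then relay the pair in turn, until it is stored in an input of t. Nothing is ever deleted, so all later calls to *next* can be answered. Case 1 accepts, and the property holds. ∎

*Proof of Proposition 1.* Each diagram ends with a loop that runs the program and only reads a binary relation *Link*. Here *next* queries *Link*, and *link*(x,y) tests that (x,y) is present. The property is acceptance.

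It suffices to ensure that all pairs read belong to one partial function, and that *Link* can contain arbitrarily long simple paths. The part of the diagram before the final loop achieves this as follows.

(a) A loop inserts arbitrary pairs into *Link*, whose first attribute is a key.

(b) A first loop inserts arbitrary values into a unary relation U. A second loop deletes some U(x), checks ¬U(x), and inserts *Link*(x,y) for an arbitrary y. Each x passes the check at most once.

(c) After an initial choice of x, a loop chooses y > x, inserts *Link*(x,y), and sets x to y.

(d) Outside any loop, each case inserts *Id*(**self**), then reads some *Id*(y) and inserts *Link*(**self**, y). Each case does this once, and identifiers are distinct. Chains of uniquely named processes are used similarly in [15].

None of these feedback graphs has a cycle, so all four thresholds are ∞. ∎
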